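\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\m}[1]{\begin{pmatrix}#1\end{pmatrix}}
\newcommand{\sm}[1]{\left(\begin{smallmatrix}#1\end{smallmatrix}\right)}
\newcommand{\br}[2]{\left[\frac{#1}{#2}\right]}

\begin{document}

\title{A product formula for two-row orthogonal group integrals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the normalization theorem of Banica and Schlenker, which lists the symmetries of the integrals $\int_{O_n}\prod_j u_{1j}^{a_j}u_{2j}^{b_j}\,du$, with $n\geq2$. By computing one Gaussian integral in two ways, we write such an integral, up to an explicit factor, as the average of a product of polynomials in one variable, one polynomial for each column. The flipping of columns, and the compression and transmutation of columns with even exponent, can be read off from this formula. We also give short proofs of the three other main results of their paper: the elementary expansion (for $n$ at least half the degree), the formula for the joint moments of $u_{11},u_{22},u_{33}$, and the spherical model for $(u_{11},u_{12})$.
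\end{abstract}

\maketitle

\section*{Introduction}

The moments of the Haar measure on the orthogonal group are indexed by matrices of exponents $a\in M_{p\times q}(\mathbb N)$, with $p,q\leq n$:
$$I_n(a)=\int_{O_n}\prod_{i=1}^p\prod_{j=1}^qu_{ij}^{a_{ij}}\,du.$$
With one row, this is a classical integral over the sphere. With two rows, some unexpected symmetries appear. Once $I_n$ is suitably normalized, the two entries of any column can be exchanged (``flipping''), and a column $\sm{c\\0}$ with $c$ even can be deleted, provided that $n$ is replaced by $n+c$ (``transmutation'').

These symmetries were found, for even exponents, by Banica, Collins and Schlenker \cite{bcs}, who remarked that they had no geometric or conceptual explanation for the flipping. Banica and Schlenker \cite{bs} then allowed odd exponents, and constructed a normalization $\varphi$ of $I_n$ having nine invariance and triviality properties at once \cite[Theorem 5.6]{bs}. This normalization theorem is the subject of the present note.

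The proof in \cite{bs} starts from the Weingarten formula \cite{wei}, \cite{cs}. It goes through an expansion over pairings, a compression formula, an induction for cross-shaped matrices, and a second induction for the flipping. The transmutation requires in addition the values of the ``elementary'' integrals, which come from a triangular linear system solved in \cite{bcs}.

We replace all these steps by one identity. Let $A,B$ be the row sums of $\sm{a\\b}$, let $N=n+A+B$, and let $\mu_N$ be the probability measure on $\mathbb R$ with density proportional to $(1+t^2)^{-N/2}$. We show that for $n\geq\max(2,q)$ we have
$$F_n\m{a\\b}=\int_{\mathbb R}\prod_{j=1}^qH_{a_j,b_j}(t)\,d\mu_N(t).$$
Here $F_n$ is $I_n$ multiplied by an explicit ratio of double factorials, and the $H_{a,b}$ are polynomials independent of $n$. The flipping holds because $H_{a,b}=H_{b,a}$. The transmutation holds because $H_{c,0}=1$ for $c$ even, so that such a column contributes only to $N$.

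The idea is to regard two orthogonal rows as two Gaussian vectors subject to $\sum_jX_jY_j=0$. This constraint is not affected by the exchange $X_j\leftrightarrow Y_j$, and its Fourier representation is a product over the columns.

The ingredients have a history. Ullah \cite{ull} imposed the orthogonality by delta functions. Gorin \cite{gor} combined their Fourier representation with a Gaussian weight on the last vector, in order to integrate out the vectors one at a time. Our variation is to make both vectors Gaussian, and to leave the Fourier variable unintegrated. Both authors obtained two-row formulae, in the form of multiple alternating sums. We point out that the flipping can also be read off from Ullah's sum, as corrected in \cite[(27)]{gor}, although the transmutation is not visible there term by term. We use none of these formulae. The normalizations, and the statements of Theorem \ref{main} and of Section 4, are those of \cite{bs}.

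The note has five sections. Section 1 contains the definitions, Section 2 the product formula, and Section 3 the normalization theorem. Section 4, which is not needed for that theorem, gives short proofs of the three other main results of \cite{bs}. Section 5 has two remarks.

\section{Normalized integrals}

We follow the convention of \cite{bs} for the double factorials: $m!!=(m-1)(m-3)\cdots$, with last factor $1$ or $2$, and $0!!=1!!=1$. Thus a standard Gaussian variable $g$ has $\E g^m=m!!$ for $m$ even. A $\chi_d$ variable $\rho$, that is, the length of a standard Gaussian vector in $\mathbb R^d$, has density proportional to $r^{d-1}e^{-r^2/2}$, and
\begin{equation}\label{chi}
\E\rho^m=\frac{(m+d-1)!!}{(d-1)!!}\qquad(m\text{ even}).
\end{equation}

\begin{definition}
For $a\in M_{p\times q}(\mathbb N)$ and $n\geq p,q$ we set
$$J_n(a)=\frac{(\sum a_{ij}+n-1)!!}{(n-1)!!\prod a_{ij}!!}\,I_n(a).$$
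\end{definition}

By invariance of the Haar measure, $I_n$ and $J_n$ are unchanged by transposition and by permutation of the rows or of the columns. Changing the sign of a row or column of $u$ shows that they vanish unless $a$ is \emph{admissible}, meaning that all its row and column sums are even. The next fact is classical, as is its proof \cite{fol}.

\begin{proposition}\label{sphere}
If $a$ has only one row or only one column, then $J_n(a)=1$ when all the entries are even, and $J_n(a)=0$ otherwise.
\end{proposition}

\begin{proof}
We may assume that $a$ is a row with even entries. A standard Gaussian vector in $\mathbb R^n$ can be written as $\rho x$, where $x$ is the first row of $u$ and $\rho$ is an independent $\chi_n$ variable. Hence $\prod a_j!!=\E\rho^{\sum a_j}\cdot I_n(a)$, and we conclude by \eqref{chi}.
\end{proof}

From now on, up to the end of Section 3, our matrices are $\sm{a\\b}\in M_{2\times q}(\mathbb N)$, and we assume $n\geq\max(2,q)$. We write
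$$A=\sum a_j,\qquad B=\sum b_j,\qquad N=n+A+B,\qquad
\br{x_1,\ldots,x_k}{y_1,\ldots,y_l}_n=\frac{\prod_i(x_i+n-2)!!}{\prod_i(y_i+n-2)!!}.$$

\begin{definition}\label{norm}
In each column of $\sm{a\\b}$, select the upper entry, the lower entry, or nothing. Let $s$ be the sum of the selected entries, and $e$ the number of columns where nothing is selected. With the product taken over the $3^q$ selections, we set
$$Q_n=\prod\big((s+n-2)!!\big)^{(-1)^e},\qquad
\Gamma_n=\br{0}{A,B}_nQ_n,\qquad \varphi_n=\frac{J_n}{\Gamma_n}.$$
\end{definition}

This is \cite[Definition 5.3]{bs}, where the selections of $r$ entries are grouped into a symbol $P_r$. At $q=1$ and $q=2$ the definition gives
\begin{equation}\label{small}
\Gamma_n\m{a\\b}=1,\qquad
\Gamma_n\m{a&c\\b&d}=\br{0,\,0,\,a+d,\,b+c}{a,\,b,\,c,\,d}_n.
\end{equation}
In general $\Gamma_n$ is ``balanced'', as required in \cite{bs}: its upper and lower arguments are equal in number and have the same sum. Indeed, $\sum(-1)^ez^s=\prod_j(z^{a_j}+z^{b_j}-1)$ has value $1$ and derivative $A+B$ at $z=1$.

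\section{The product formula}

We first attach a polynomial to each column.

\begin{definition}
For $a,b\in\mathbb N$ we set
$$H_{a,b}(t)=\frac{1}{a!!\,b!!}\,\partial_\alpha^a\partial_\beta^b
\exp\left(\frac{\alpha^2+\beta^2}{2}+it\alpha\beta\right)\bigg|_{\alpha=\beta=0}.$$
\end{definition}

It is clear that $H_{a,b}=H_{b,a}$, and that $H_{c,0}=1$ for $c$ even.

\begin{lemma}\label{column}
If $g,h$ are independent standard Gaussian variables, then for $t\in\mathbb R$
$$\E\big(g^ah^be^{itgh}\big)=a!!\,b!!\,H_{a,b}(t)\,(1+t^2)^{-(a+b+1)/2}.$$
\end{lemma}

\begin{proof}
Integrating over $h$ and then over $g$, we get
$$\E e^{\alpha g+\beta h+itgh}=\E e^{\alpha g+(\beta+itg)^2/2}
=\frac{1}{\sqrt{1+t^2}}\exp\left(\frac{\alpha^2+\beta^2+2it\alpha\beta}{2(1+t^2)}\right).$$
Now apply $\partial_\alpha^a\partial_\beta^b$ at $\alpha=\beta=0$.
\end{proof}

The next lemma makes precise the idea of constraining two Gaussian vectors to be orthogonal.

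\begin{lemma}\label{rows}
Let $X,Y$ be independent standard Gaussian vectors in $\mathbb R^n$. There is a constant $C_n>0$, depending only on $n$, such that
$$\int_{\mathbb R}\E\bigg(e^{it\langle X,Y\rangle}\prod_{j=1}^qX_j^{a_j}Y_j^{b_j}\bigg)dt
=C_n\br{A,B}{0,0}_nI_n\m{a\\b}.$$
\end{lemma}

\begin{proof}
Let $x,y$ be the first two rows of a Haar distributed $u\in O_n$. Let $\rho,\sigma,\xi$ be independent of $u$ and of each other, with laws $\chi_n$, $\chi_{n-1}$ and standard Gaussian. We can take the usual Gram--Schmidt model
$$X=\rho x,\qquad Y=\xi x+\sigma y.$$
Indeed, given $(\rho,x)$, the vector $\sigma y$ is standard Gaussian in $x^\perp$, so $Y$ is standard Gaussian in $\mathbb R^n$. We have $\langle X,Y\rangle=\rho\xi$, and expanding in powers of $\xi$ gives
$$\prod_jX_j^{a_j}Y_j^{b_j}=\rho^A\sum_{k=0}^B\xi^k\sigma^{B-k}f_k(x,y),$$
where the $f_k$ are polynomials, with $f_0=\prod_jx_j^{a_j}y_j^{b_j}$.

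The function $\gamma_k(s)=\E(\xi^ke^{is\xi})$ is $(-i)^k$ times the $k$-th derivative of $e^{-s^2/2}$. So it is integrable, with integral $\sqrt{2\pi}$ if $k=0$ and $0$ if $k\geq1$. Substituting $s=t\rho$, we get
$$\int_{\mathbb R}\E\big(\rho^A\xi^ke^{it\rho\xi}\big)\,dt
=\int_{\mathbb R}\E\big(\rho^A\gamma_k(t\rho)\big)\,dt
=\E\rho^{A-1}\int_{\mathbb R}\gamma_k(s)\,ds.$$
Here Fubini's theorem applies because $\E\rho^{A-1}<\infty$ for $n\geq2$. Thus only the term $k=0$ survives, and the integral in the statement equals
$$\sqrt{2\pi}\;\E\rho^{A-1}\;\E\sigma^B\;I_n\m{a\\b}.$$
If $A$ or $B$ is odd, then $I_n=0$ and we are done. Otherwise, comparing the densities of $\rho$ and $\sigma$ gives $\E\rho^{A-1}=\E\rho^{-1}\,\E\sigma^A$, and \eqref{chi} gives the result, with $C_n=\sqrt{2\pi}\,\E\rho^{-1}$.
\end{proof}

Recall that $\mu_N$ is the probability measure with density proportional to $(1+t^2)^{-N/2}$, which is a rescaled Student law.

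\begin{theorem}\label{product}
For any $\sm{a\\b}\in M_{2\times q}(\mathbb N)$ and $n\geq\max(2,q)$ we have the ``product formula''
$$F_n\m{a\\b}:=\br{A,\,B}{0,\,A+B}_nJ_n\m{a\\b}=\int_{\mathbb R}\prod_{j=1}^qH_{a_j,b_j}(t)\,d\mu_N(t).$$
\end{theorem}

\begin{proof}
The $n$ pairs $(X_j,Y_j)$ are independent, so the expectation in Lemma \ref{rows} is a product of $n$ factors given by Lemma \ref{column}, with $a_j=b_j=0$ for $j>q$. Dividing by $\prod a_j!!\,b_j!!$, we obtain
$$\int_{\mathbb R}\prod_{j=1}^qH_{a_j,b_j}(t)\,\frac{dt}{(1+t^2)^{N/2}}
=C_n\frac{(n-1)!!}{(N-1)!!}\br{A,B}{0,0}_nJ_n\m{a\\b}.$$
If $A+B$ is odd, then $J_n=0$, so the integral vanishes as well. If $A+B$ is even, divide this identity by the same identity for the single column $\sm{A+B\\0}$, which has the same $N$, and for which $H_{A+B,0}=1$ and $J_n=1$.
\end{proof}

\section{The normalization theorem}

We can now prove \cite[Theorem 5.6]{bs}. That paper has a standing restriction to admissible matrices. We need it only in (5) and (6), where it amounts to the parity condition on $c$. This condition is necessary, since a column with odd sum forces $\varphi_n=0$.

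\begin{theorem}\label{main}
Let $n\geq2$. On two-row matrices with entries in $\mathbb N$ and at most $n$ columns, $\varphi_n$ has the following properties, where $a,b,c,d$ are row vectors unless otherwise stated.
\begin{enumerate}
\item Extension: $\varphi_n\sm{a&0\\b&0}=\varphi_n\sm{a\\b}$.
\item Exchange of the rows: $\varphi_n\sm{a\\b}=\varphi_n\sm{b\\a}$.
\item Permutation of the columns leaves $\varphi_n$ unchanged.
\item Flipping: $\varphi_n\sm{a&c\\b&d}=\varphi_n\sm{a&d\\b&c}$.
\item Compression: $\varphi_n\sm{a&c\\b&0}=\varphi_n\sm{a&\sum c_j\\b&0}$, if all the $c_j$ are even.
\item Transmutation: $\varphi_n\sm{a&c\\b&0}=\varphi_{n+c}\sm{a\\b}$, if $c\in2\mathbb N$.
\item Crosses: for $a,b\in\mathbb N$, the value $\varphi_n\sm{a&c\\b&0}$ is $1$ if all the entries are even, and $0$ otherwise.
\item For $a,b,c,d\in\mathbb N$, the value $\varphi_2\sm{a&c\\b&d}$ is $1$ if all the entries are even, $-1$ if they are all odd, and $0$ otherwise.
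\item For $a,b,c,d\in\mathbb N$, the value $\varphi_n\sm{a&c\\b&d}$ is symmetric in $a,b,c,d$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Definition \ref{norm} and Theorem \ref{product}, we have
\begin{equation}\label{phi}
\varphi_n\m{a\\b}=\frac{(N-2)!!}{Q_n\sm{a\\b}}\int_{\mathbb R}\prod_jH_{a_j,b_j}\,d\mu_N.
\end{equation}

(2,3,4) Permuting or flipping columns changes none of $N$, $Q_n$, $\prod_jH_{a_j,b_j}$.

(6) Adjoin a column $\sm{c\\0}$ with $c$ even. Then $N$ becomes $N+c$, and the product of polynomials is unchanged. In $Q_n$, the selections taking the new entry $0$ cancel against those taking nothing from the new column, and the selections taking $c$ give $Q_{n+c}\sm{a\\b}$. So the effect on \eqref{phi} is exactly that of replacing $n$ by $n+c$.

(1,5) The first is (6) at $c=0$. In the second, both sides equal $\varphi_{n+\sum c_j}\sm{a\\b}$, by (6).

(7) If some $c_j$ is odd, the matrix is not admissible. Otherwise (6) reduces us to a single column, where $\varphi=J$ by \eqref{small}, and Proposition \ref{sphere} applies.

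(8) The matrix is admissible only if $a,b,c,d$ have the same parity. In that case, writing $u=\sm{\cos\theta&\mp\sin\theta\\ \sin\theta&\pm\cos\theta}$, the integrand is $(-1)^a\cos^{a+d}\theta\,\sin^{b+c}\theta$. By Proposition \ref{sphere} and \eqref{small},
$$J_2\m{a&c\\b&d}=(-1)^a\,\frac{(a+d)!!\,(b+c)!!}{a!!\,b!!\,c!!\,d!!}=(-1)^a\,\Gamma_2\m{a&c\\b&d}.$$

(9) The exchange $b\leftrightarrow c$ is the transposition of the matrix. It preserves $J_n$, and also $\Gamma_n$ by \eqref{small}. The exchanges $a\leftrightarrow b$ and $c\leftrightarrow d$ are flips. These three exchanges generate $S_4$.
\end{proof}

\section{Three further results}

We turn to the other results announced in \cite{bs}, beginning with the elementary expansion. Let $a\in M_{p\times q}(\mathbb N)$ have even column sums, with total $2k$. View its $j$-th column as a set of points, $a_{ij}$ of which carry the label $i$. A \emph{pairing} $\pi$ of $a$ is a pairing of the points within each column. Let $E_\pi$ be the $p\times k$ matrix having one column $e_i+e_l$ for each pair of $\pi$, where $i,l$ are the labels of that pair.

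\begin{proposition}
For $n\geq\max(p,q,k)$ we have $I_n(a)=\sum_\pi I_n(E_\pi)$.
\end{proposition}

\begin{proof}
Let $v_1,\ldots,v_n$ be the columns of $u$, and let $W$ be a polynomial in $v_{m+1},\ldots,v_n$. For $s\in\mathbb R^n$ and $t\in\mathbb R^m$, the right invariance under $O_m$ gives
$$\E\big(W\langle s,t_1v_1+\cdots+t_mv_m\rangle^{2m}\big)=|t|^{2m}\,\E\big(W\langle s,v_1\rangle^{2m}\big).$$
Comparing the coefficients of $t_1^2\cdots t_m^2$, we get
\begin{equation}\label{split}
\E\big(W\langle s,v_1\rangle^{2m}\big)=(2m)!!\;\E\big(W\langle s,v_1\rangle^2\cdots\langle s,v_m\rangle^2\big).
\end{equation}
Since $(2m)!!$ is the number of pairings of $2m$ points, it follows that
$$\E\bigg(W\prod_{\alpha=1}^{2m}\langle s_\alpha,v_1\rangle\bigg)
=\sum\E\bigg(W\prod_{l=1}^m\langle s_{\alpha_l},v_l\rangle\langle s_{\beta_l},v_l\rangle\bigg),$$
the sum being over the pairings $\{\{\alpha_1,\beta_1\},\ldots,\{\alpha_m,\beta_m\}\}$ of $\{1,\ldots,2m\}$. Indeed, both sides are symmetric multilinear forms in the $s_\alpha$, and they agree on the diagonal.

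Since $n\geq k$, we can allot to each nonzero column of $a$, with sum $2m$, its own block of $m$ columns of $u$. Apply the last identity to each block in turn, with the $s_\alpha$ being the basis vectors given by the labels.
\end{proof}

Grouping the pairings by type gives \cite[Proposition 2.3]{bs}, with $K_r(a)$ understood as the number of pairings of type $r$. The condition $n\geq k$ is the one under which $I_n(E_\pi)$ is defined. By \eqref{split} with $s=e_i$, the columns of $E_\pi$ equal to $2e_i$ can be added together without changing $J_n$, and this gives the compressed form \cite[Theorem 2.7]{bs}.

Next comes the diagonal formula \cite[Theorem 7.2]{bs}. We integrate out the last row, as in \cite{gor}, and then use the product formula.

\begin{proposition}
For $n\geq3$ and $a,b,c$ even we have, with $k=r+s$,
\begin{align*}
J_n\m{a&0&0\\0&b&0\\0&0&c}
={}&\sum_{r+s\leq c/2}(-1)^k\binom{c/2}{k}\binom{k}{r}(2r)!!\,(2s)!!\,\br{0}{c}_{n-1}\\
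&\times\br{a+b+c}{a+b+2k}_{n+1}\br{0,\,a+b+2r,\,a+b+2s}{a+b,\,a+2r,\,b+2s}_n.
\end{align*}
\end{proposition}

\begin{proof}
Given the first two rows of $u$, the third is uniform on the unit sphere of their orthogonal complement. This space has dimension $n-2$, and the projection of $e_3$ on it has squared length $1-u_{13}^2-u_{23}^2$. By Proposition \ref{sphere}, the conditional expectation of $u_{33}^c$ is therefore $c!!\br{0}{c}_{n-1}(1-u_{13}^2-u_{23}^2)^{c/2}$. Expanding this power, we get
$$I_n\big({\rm diag}(a,b,c)\big)=c!!\br{0}{c}_{n-1}\sum_{r+s\leq c/2}(-1)^k\binom{c/2}{k}\binom{k}{r}I_n\m{a&0&2r\\0&b&2s}.$$
Since $H_{a,0}=H_{0,b}=1$, Theorem \ref{product} and Proposition \ref{sphere} give
$$F_n\m{a&0&2r\\0&b&2s}=F_{n+a+b}\m{2r\\2s}=\br{a+b+2r,\,a+b+2s}{a+b,\,a+b+2k}_n.$$
So $J_n\sm{a&0&2r\\0&b&2s}$ is the last bracket in the statement. Passing from $I_n$ to $J_n$ on both sides of the expansion produces the remaining factors.
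\end{proof}

Finally, we have the spherical model \cite[Theorems 8.2 and 9.6]{bs}.

\begin{proposition}
Let $n\geq1$. If $z$ is uniform on $S^{2n-1}\subset\mathbb C^n$ and $w$ is uniform on $S^n$, then $\sum z_j^2$ and $w_1+iw_2$ have the same law. This is also the law of $u_{11}+iu_{12}$ over $SO_{n+1}$.
\end{proposition}

\begin{proof}
Both laws are invariant under the rotations of $\mathbb C$, so by the Cram\'er--Wold theorem it is enough to compare the real parts. The first is $2\beta-1$, where $\beta=\sum({\rm Re}\,z_j)^2$ has the law ${\rm Beta}(n/2,n/2)$. Its density is proportional to $(1-x^2)^{n/2-1}$ on $(-1,1)$, and so is that of $w_1$. The last assertion holds because the first row of $u\in SO_{n+1}$ is uniform on $S^n$.
\end{proof}

\section{Concluding remarks}

The product formula also gives the values of the integrals. Expanding the exponential, and computing a beta integral, we have
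$$H_{a,b}(t)=\sum_r\frac{(a+1)!!\,(b+1)!!\,(it)^r}{r!\,(a-r+1)!!\,(b-r+1)!!},\qquad
\int t^R\,d\mu_N=\frac{R!!\,(N-R-2)!!}{(N-2)!!},$$
where $0\leq r\leq\min(a,b)$ with $r\equiv a\equiv b$ modulo $2$, and where $R\leq N-2$ is even. Inserting this in Theorem \ref{product}, we recover the explicit sums of \cite[Theorem B]{bcs} and \cite[Propositions 3.2 and 3.4]{bs}.

The normalization theorem makes no uniqueness claim. Uniqueness is asserted separately in \cite[Theorem 4.4]{bs} for $q=2$, among the balanced constants for which $\varphi$ is invariant under permutations and flips of columns, and is trivial on crosses. Those conditions are in fact not sufficient. Consider
$$D=\prod_S\big((n-2+\Sigma S)!!\big)^{(-1)^{|S|}},$$
where $S$ runs over the $16$ subfamilies of $(a,b,c,d)$, and $\Sigma S$ is the sum of $S$. This quantity is balanced and symmetric, and equals $1$ whenever an entry is $0$. Thus $\Gamma_nD$ satisfies the same conditions as $\Gamma_n$. However, at $a=b=c=d=2$ we have
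$$D=\frac{(n+1)^3(n+5)}{(n-1)(n+3)^3}>1.$$
Taking the product of $D$ over the three pairs of columns gives the same conclusion for $q=3$, the case of \cite[Proposition 4.5]{bs}. This does not affect Theorem \ref{main}.

\end{document}
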